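# A Stein Phenomenon for Consistent Solutions of Stochastic Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistent Bayesian posterior of Butler, Jakeman and Wildey selects one of the many parameter densities whose push-forward matches an observed density. We ask whether another selection can be closer to the data-generating density, whatever that density is, in squared $L^2$ distance relative to the prior. For a fixed map of quantities of interest it cannot. We show that it can, on average, when the map is drawn at random and then revealed. After an arbitrarily small Gaussian perturbation of a locally smooth model with fewer outputs than parameters, another consistent solution has strictly smaller error for every data-generating density other than the prior. For $m\ge3$ random linear quantities of interest and a smooth, positive, rapidly decaying prior, the posterior can be improved by a continuous rule if and only if the prior is not Gaussian. Among affine rules, the condition $m\geq3$ cannot be relaxed.

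**Key words.** stochastic inverse problems, data-consistent inversion, admissibility, Stein phenomenon, transience

**AMS subject classifications.** 62C15, 60J45, 47B10

## 1. Introduction

Many inference problems in science and engineering concern a population of model parameters that is seen only through the distribution of a few model outputs, called quantities of interest (QoI). When there are fewer outputs than parameters, many parameter densities reproduce the observations, and one of them has to be selected. Given a QoI map $Q$, a prior density and an observed density, Butler, Jakeman and Wildey [5] select

$$
\pi^{\rm post}_\Lambda(\lambda)=\pi^{\rm prior}_\Lambda(\lambda)\,\frac{\pi^{\rm obs}_{\mathcal D}(Q(\lambda))}{\pi^{Q({\rm prior})}_{\mathcal D}(Q(\lambda))},\tag{1.1}
$$

where the denominator is the push-forward of the prior. This *consistent posterior* has the observed density as its push-forward. It is an instance of Jeffrey's rule [6].

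The usual arguments for (1.1) are its stability [5] and its closeness to the prior: among consistent solutions it minimizes every $f$-divergence from the prior [6, 11]. Neither argument concerns the distance to the density that generated the data, although that distance governs predictions of unobserved QoI.

In this paper we ask whether (1.1) is *admissible*. That is, is there another selection that is never farther from the data-generating density and is sometimes closer? We allow the QoI map to be chosen at random, as in a randomized design. The realized map and the observed density are both known exactly, and the error is averaged over the choice of map. With $n$ parameters and $m<n$ QoI, the answers are as follows.

- If a locally smooth model receives an arbitrarily small nondegenerate Gaussian perturbation, another consistent solution is strictly better for every data-generating density except the prior, where both are exact (Theorem 4.1).
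- For $m\ge3$ uniformly random linear QoI and a smooth, positive, rapidly decaying prior, (1.1) is admissible among continuous rules exactly when the prior is Gaussian. It is also inadmissible for a uniform prior on a box (Theorems 5.1 and 5.2).
- For $m\le2$ random linear QoI and a smooth positive prior that is Gaussian outside a compact set, no affine rule is better (Theorem 5.3). For the non-Gaussian priors of this kind, affine improvements begin at exactly three QoI.

Section 2 defines the decision problem and a notion of transience for random QoI maps. Section 3 builds a better consistent solution from transience. Sections 4 and 5 treat nonlinear and linear models. Section 6 compares the results with earlier work, and Section 7 records what remains open.

## 2. A random QoI map and a decision problem

### 2.1. Defining the risk

Let $\mu$ be the prior, with Lebesgue density $\pi$ on $\mathbb R^n$. We write $x,y$ for parameter values. Let $H$ be the real space $L^2(\mu)$, with norm $\|\cdot\|$, and let $H_0$ be its mean-zero subspace. The data-generating density is $f\pi$, where $f$ is an unknown element of

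$$
\mathcal F=\Big\{f\in H: f\ge0,\ \int f\,d\mu=1\Big\}.
$$

Let $Q:\mathbb R^n\to\mathbb R^m$, $1\le m<n$, be a jointly measurable random map with known law. Let $P$ be the orthogonal projection of $H$ onto the functions of $Q$, and let $P^\perp=I-P$. The ratio in (1.1) is the conditional expectation $r=Pf$. Thus the data consist of $Q$ and $r$, and (1.1) estimates $f$ by $r$.

**Definition 2.1.** A *rule* is a family of maps $\delta_Q:P\mathcal F\to H$ depending measurably on $Q$. It is

- *consistent* if $\delta_Q(r)\in\mathcal F$ and $P\delta_Q(r)=r$;
- *continuous* if each $\delta_Q$ is continuous;
- *affine* if $\delta_Q(r)=b_Q+B_Q(r-1)$ with uniformly bounded operators $B_Q$.

The risks of a rule and of the consistent posterior are

$$
\mathcal R(\delta,f)=\mathbb E\|\delta_Q(Pf)-f\|^2,\qquad \mathcal R^{\rm post}(f)=\mathbb E\|P^\perp f\|^2 .
$$

The rule *dominates* the posterior if $\mathcal R(\delta,f)\le\mathcal R^{\rm post}(f)$ on $\mathcal F$, with strict inequality for some $f$.

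For a consistent rule, the loss is the largest squared error in the predicted mean of a further QoI with unit prior variance. For a uniform prior it is a multiple of the integrated squared error.

**Remark 2.1.** If $Q$ is not random, no rule dominates. The posterior has zero loss at each $f=r\in P\mathcal F$, so a dominating rule would satisfy $\delta_Q(r)=r$ for all $r$.

### 2.2. Recurrence and transience

We write $\preceq$ for the order on symmetric operators, $[\cdot,\cdot]$ for the commutator, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. With $U=2P-I$, set

$$
\Delta a=\mathbb E[P,[P,a]]=\mathbb E(PaP^\perp+P^\perp aP),\qquad \Phi(a)=a-\Delta a=\tfrac12(a+\mathbb E\,UaU).
$$

The map $\Phi$ preserves positivity and traces. The *energy* of a symmetric Hilbert–Schmidt operator $a$ is

$$
\mathcal E(a)=\mathbb E\|[P,a]\|_{\rm HS}^2=2\,\mathbb E\|P^\perp aP\|_{\rm HS}^2 .
$$

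**Definition 2.2.** The random map $Q$ is *recurrent* if there are Hilbert–Schmidt operators $0\preceq a_k\preceq I$ on $H$ with $a_k\to I$ strongly and $\mathcal E(a_k)\to0$. Otherwise it is *transient*. It is *irreducible* if $0$ and $I$ are the only orthogonal projections on $H_0$ that commute with $P$ almost surely.

**Proposition 2.1.** *Suppose a trace-class operator $S$ satisfies $\operatorname{tr}S\ne0$ and $|\operatorname{tr}(Sa)|^2\le C\,\mathcal E(a)$ for all symmetric Hilbert–Schmidt $a$. Then $Q$ is transient.*

*Proof.* Along a sequence as in Definition 2.2, $\operatorname{tr}(Sa_k)$ would converge both to $\operatorname{tr}S$ and to $0$. ∎

Integral kernels are always taken with respect to $\mu$. We call a kernel *nuclear* if it has a pointwise representation $k(x,y)=\int u_\theta(x)v_\theta(y)\,d\theta$ by complex functions with $\int\|u_\theta\|\|v_\theta\|\,d\theta<\infty$. Its operator is an absolutely convergent integral of rank-one operators, so it is trace class with trace $\int k(x,x)\,d\mu$.

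## 3. A consistent solution with smaller risk

In this section all operators act on $H_0$, which $P$ preserves. Fix an injective trace-class operator $W\succeq0$. We first construct the operator analogue of a nonconstant subharmonic function.

**Lemma 3.1.** *There is a nonrandom operator $0\preceq Z\preceq I$ with $-\Delta Z\succeq ZWZ$ such that $Z\neq0$ if $Q$ is transient, and $Z$ is injective if $Q$ is transient and irreducible.*

*Proof.* For $\epsilon>0$, put $\Gamma_\epsilon=\sum_{k\ge0}(1+\epsilon)^{-k-1}\Phi^k(W)$. This operator is positive and trace class, and $\Delta\Gamma_\epsilon=W-\epsilon\Gamma_\epsilon$. It increases as $\epsilon\downarrow0$, so $Z_\epsilon=(I+\Gamma_\epsilon)^{-1}$ decreases strongly to some $Z$.

For every positive invertible $X$,

$$
X^{-1}-2Z_\epsilon+Z_\epsilon XZ_\epsilon=(X^{-1}-Z_\epsilon)X(X^{-1}-Z_\epsilon)\succeq0 .
$$

Apply this to $X=I+\Gamma_\epsilon$ and to $X=U(I+\Gamma_\epsilon)U$, and average. The result is

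$$
-\Delta Z_\epsilon\succeq Z_\epsilon(\Delta\Gamma_\epsilon)Z_\epsilon\succeq Z_\epsilon WZ_\epsilon-\epsilon I .
$$

Letting $\epsilon\to0$ gives $-\Delta Z\succeq ZWZ$.

For $\rho>0$, let $\psi_\rho(t)=\rho t/(1+\rho t)$, so that $0\le\psi_\rho'\le\rho$ on $[0,\infty)$. In an eigenbasis of $\Gamma_\epsilon$, with eigenvalues $t_i$,

$$
\begin{aligned}
\mathcal E(\psi_\rho(\Gamma_\epsilon))&=\sum_{i,j}(\psi_\rho(t_i)-\psi_\rho(t_j))^2\,\mathbb EP_{ij}^2\\
&\le\rho\sum_{i,j}(\psi_\rho(t_i)-\psi_\rho(t_j))(t_i-t_j)\,\mathbb EP_{ij}^2
=\rho\operatorname{tr}\big(\psi_\rho(\Gamma_\epsilon)\Delta\Gamma_\epsilon\big)\le\rho\operatorname{tr}W .
\end{aligned}
$$

We have $\psi_\rho(\Gamma_\epsilon)=\theta_\rho(Z_\epsilon)$, where $\theta_\rho(z)=\rho(1-z)/(z+\rho(1-z))$. This function is continuous on $[0,1]$ and tends boundedly to the indicator of $\{0\}$ as $\rho\to0$.

Let $\epsilon\to0$ and then $\rho\to0$. A diagonal sequence gives Hilbert–Schmidt operators $0\preceq a_k\preceq I$ with $\mathcal E(a_k)\to0$ that converge strongly to the projection $\Pi$ onto $\ker Z$. By Fatou's lemma, $\Pi$ commutes with $P$ almost surely. If $\Pi=I$, adding the projection onto the constants to $a_k$ shows that $Q$ is recurrent. Both remaining claims follow. ∎

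We now turn $Z$ into a rule. Put $h=2I-Z$, so that $I\preceq h\preceq2I$ and $\Delta h\succeq ZWZ$. The map

$$
\mathcal L(X)=\int_0^\infty e^{-th}Xe^{-th}\,dt
$$

preserves order and inverts $X\mapsto hX+Xh$. Define the random operators

$$
D=\mathcal L(PhP^\perp+P^\perp hP),\qquad M=P^\perp-D .
$$

Since $P^\perp=\mathcal L(hP^\perp+P^\perp h)$, and likewise for $P$,

$$
M=2\mathcal L(P^\perp hP^\perp)\succeq0,\qquad P-D=2\mathcal L(PhP)\succeq0 .
$$

The first relation gives $\|M\|\le2$. The second gives $M\succeq P^\perp-P$, so $\langle e,Me\rangle\ge\|e\|^2$ for $e\in\ker P$. We can therefore define the affine rule

$$
\delta^{\rm aff}_Q(r)=r-(P^\perp MP^\perp)^{-1}P^\perp M(r-1),\tag{3.1}
$$

where the inverse is taken on $\ker P$.

Let $u=f-1$, $\hat u=\delta_Q^{\rm aff}(Pf)-1$ and $e=u-\hat u$. Then $Pe=0$ and $P^\perp M\hat u=0$, so

$$
\|e\|^2\le\langle e,Me\rangle+\langle\hat u,M\hat u\rangle=\langle u,Mu\rangle=\|P^\perp f\|^2-\langle u,Du\rangle .
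$$

Because $\mathbb ED=\mathcal L(\Delta h)\succeq\mathcal L(ZWZ)$, the rule $\delta=\delta^{\rm aff}$ satisfies

$$
\mathcal R(\delta,f)\le\mathcal R^{\rm post}(f)-\int_0^\infty\big\|W^{1/2}Ze^{-th}(f-1)\big\|^2dt .\tag{3.2}
$$

The function (3.1) has the correct push-forward but may take negative values. Let $\delta^+_Q(r)$ be its metric projection onto the closed convex set $C_r=\{g\in H:g\ge0,\ Pg=r\}$. This rule is consistent. It is measurable because it is the limit of Dykstra's alternating projections onto the two constraints. It satisfies (3.2) because $f\in C_{Pf}$.

To check continuity, let $r_k\to r$ and $g=\delta^+_Q(r)$. The functions $g\min(1,r_k/r)+(r_k-r)_+$, with the first term read as zero where $r=0$, lie in $C_{r_k}$ and converge to $g$. Hence

$$
\limsup_k\|\delta^+_Q(r_k)-\delta_Q^{\rm aff}(r)\|\le\|g-\delta_Q^{\rm aff}(r)\| .
$$

Every weak limit point of $\delta_Q^+(r_k)$ lies in $C_r$, so it equals $g$. The same inequality then makes the convergence strong.

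Finally, the integral in (3.2) is positive whenever $Z(f-1)\ne0$. If $Z\ne0$, this condition defines a relatively open subset of $\mathcal F$. The subset is nonempty because $\mathcal F-1$ spans a dense subspace of $H_0$, and it is dense because $\mathcal F$ is convex. We have proved the following result.

**Theorem 3.1.** *If $Q$ is transient, the affine rule $\delta^{\rm aff}$ and the continuous consistent rule $\delta^+$ both dominate the posterior. Their risks are strictly smaller on an open dense subset of $\mathcal F$. If $Q$ is also irreducible, their risks are strictly smaller for every $f\ne1$.*

## 4. Randomly perturbed nonlinear models

Let $Q_0:\mathbb R^n\to\mathbb R^m$ be a fixed model with components in $H$.

**Assumption 1.** The density $\pi$ is bounded and has finite sixth moments. On some open ball $B$, it is bounded away from zero and $Q_0$ is smooth.

**Assumption 2.** The QoI map is $Q=Q_0+\sum_jg_j\phi_j$, where the $g_j$ are independent standard normal vectors in $\mathbb R^m$. The functions $\phi_j$ span a dense subspace of $H$, and an initial segment of them is a basis of the polynomials of degree at most three. Also $\sum_j\|\phi_j\|^2<\infty$, and $\sum_j\|\phi_j\|_{C^k(B)}<\infty$ for every $k$.

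Assumption 2 is preserved when all the $\phi_j$ are multiplied by a positive constant, so the perturbation may be arbitrarily small.

**Theorem 4.1.** *Under Assumptions 1 and 2, for any $1\le m<n$, there is a continuous consistent rule $\delta$ with $\mathcal R(\delta,1)=0$ and*

$$
\mathcal R(\delta,f)<\mathcal R^{\rm post}(f)\qquad\text{for every }f\in\mathcal F\setminus\{1\}.
$$

By Theorem 3.1, it suffices to prove transience and irreducibility.

### 4.1. Transience

Write $Q=Q_1+G$, where $G$ is the cubic part of the series and is independent of $Q_1$. If $\mathcal E(a_k)\to0$, then along a subsequence the energies conditional on $Q_1$ tend to zero almost surely. It is therefore enough to fix $Q_1$, smooth on $B$, and prove transience of $Q_G=Q_1+G$. Here $G$ has a positive continuous density $\varrho$ on the space $\mathcal G$ of polynomial maps of degree at most three.

**Step 1: a signed density.** Let $\mathcal M$ be the set of triples $(G,x,x')\in\mathcal G\times B\times B$ such that $x\ne x'$, $Q_G(x)=Q_G(x')$, and the Jacobians $J_G(x)$ and $J_G(x')$ of $Q_G$ have rank $m$. Cubics can match arbitrary values and Jacobians at two points, so $\mathcal M$ is nonempty. By the rank conditions it is a manifold, and its projections $p_1$ to $(G,x)$ and $p_2$ to $(G,x')$ are submersions.

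Let $\Theta:\mathcal M\to\mathcal M$ add to $G$ the cubic

$$
y\mapsto\frac{|y-x'|^2}{|x-x'|^2}\,J_G(x)(y-x).
$$

This doubles the Jacobian at $x$. It leaves both values, and the Jacobian at $x'$, unchanged. It is a diffeomorphism, whose inverse subtracts half of the same expression.

Choose a probability measure $\nu$ on $\mathcal M$ with a smooth compactly supported density, and define

$$
\sigma(G,x)\,dG\,dx=(p_1)_*(\Theta_*\nu-\nu)-(p_2)_*(\Theta_*\nu-\nu).
$$

Then $\sigma\in C_c^\infty(\mathcal G\times B)$. Every function of $(G,Q_G(x))$ has the same pullback under $p_1$ and $p_2$. Hence, for each $G$,

$$
(Q_G)_*\big(\sigma(G,x)\,dx\big)=0 .\tag{4.1}
$$

Next fix $z\ne0$ and test $\sigma$ against $\theta(x)\log|J_G(x)z|$, with $\theta$ continuous. This function is locally integrable. The $p_2$ term vanishes, and the $p_1$ term is $\log2\int\theta(x)\,d\nu$. Therefore

$$
\int\sigma(G,x)\log|J_G(x)z|\,dG=\tau(x),\qquad\int\tau\,dx=\log2,\tag{4.2}
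$$

where $\tau\in C_c^\infty(B)$ does not depend on $z$.

**Step 2: the energy bound.** Let $L(w)=\zeta(w)\log|w|$, where $\zeta\in C_c^\infty(\mathbb R^m)$ equals one near zero. Define

$$
K_G(x,y)=\frac{\sigma(G,x)}{\pi(x)\varrho(G)}\,L\big(Q_G(y)-Q_G(x)\big),
$$

taken as zero for $x\notin B$. Write $G(y)=Ay+G'(y)$, where $G'$ has no linear term. The argument of $L$ is $A(y-x)$ plus a term independent of $A$. Integrating first in $A$ gives, for each compact $\mathcal K\subset\mathcal G$,

$$
\int_{\mathcal K}L\big(Q_G(y)-Q_G(x)\big)^2dG\le C\big(1+\log^2\min(1,|x-y|)\big).\tag{4.3}
$$

By Assumption 1, it follows that $\mathbb E\|K_G\|_{\rm HS}^2<\infty$.

The kernel depends on $y$ only through $Q_G(y)$. By (4.1), it is orthogonal in $x$ to all functions of $Q_G(x)$. Thus $K_G=P^\perp K_GP$, and $S=\mathbb EK_G$ satisfies

$$
|\operatorname{tr}(Sa)|^2=\big|\mathbb E\langle K_G,P^\perp aP\rangle_{\rm HS}\big|^2\le C\,\mathcal E(a).
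$$

**Step 3: the trace.** The kernel of $S$ is $k(x,y)/\pi(x)$, where

$$
k(x,y)=\int\sigma(G,x)\,L\big(Q_G(y)-Q_G(x)\big)\,dG .
$$

Split $k$ into near and far parts with a smooth cutoff in $z=y-x$ that equals one near zero and has sufficiently small support.

In the far part, a derivative in $x$ may fall on $L$. We then use

$$
(\partial_iL)\big(Q_G(y)-Q_G(x)\big)=|z|^{-2}\sum_lz_l\,\partial_{A_{il}}\Big[L\big(Q_G(y)-Q_G(x)\big)\Big]
$$

in the sense of distributions, and integrate by parts in $A$. Together with (4.3), this bounds every $x$-derivative of the far part uniformly in $y$. Fourier inversion in $x$ shows that the far part is nuclear. It vanishes on the diagonal.

In the near part, $Q_G(x+z)-Q_G(x)=(A+N)z$ for a smooth matrix $N=N(G',x,z)$, and $A+N=J_G(x)$ at $z=0$. Translating $A$ and integrating out $G'$ gives

$$
k(x,x+z)=\int s(x,z,A)\log|Az|\,dA,
$$

with $s$ smooth and compactly supported in $A$. Write $s(x,z,A)=s(x,0,A)+\sum_jz_js_j(x,z,A)$. By (4.2),

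$$
k(x,x+z)=\tau(x)+\sum_jz_jF_j(x,z,z),\qquad F_j(x,z,w)=\int s_j(x,z,A)\log|Aw|\,dA .
$$

Each $F_j$ is smooth for $w\ne0$: locally write $w=T_we_1$ with $T_w$ smooth and invertible, and use $AT_w$ as the integration variable. Replacing $w$ by $\rho w$ adds $\log\rho$ times a smooth function of $(x,z)$. Consequently

$$
\big|\partial_x^\alpha\partial_z^\gamma\big(k(x,x+z)-\tau(x)\big)\big|\le C_{\alpha\gamma}|z|^{1/2-|\gamma|}.
$$

A dyadic partition in $|z|$ now writes the near part as a $C_c^\infty$ function plus $\sum_{i\ge0}2^{-i/2}\psi_i(x,2^iz)$, with the $\psi_i$ bounded in $C_c^\infty$. The $L^1$ norm of a Fourier transform is unchanged by invertible linear substitutions. The near part therefore has an integrable Fourier transform, and is nuclear with diagonal $\tau$.

Since $1/\pi$ is bounded on $B$, the operator $S$ is trace class and $\operatorname{tr}S=\int\tau\,dx=\log2$. Proposition 2.1 gives transience.

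### 4.2. Irreducibility

We return to the full series. Let $\Pi$ be a projection on $H_0$ that commutes with $P$ almost surely, extended by zero on the constants. Applied componentwise, it gives $\Pi Q=\psi(Q)$ almost surely, for a measurable $\psi$ depending on the realization.

The vector $Q(x)-Q(y)$ is Gaussian with covariance $v(x,y)I$, where

$$
v(x,y)=\sum_j(\phi_j(x)-\phi_j(y))^2\ge c|x-y|^2 .
$$

The standard Fourier argument for occupation densities [10] gives

$$
\mathbb E\int|\widehat{Q_*\mu}(\eta)|^2d\eta\le\iiint e^{-v(x,y)|\eta|^2/2}\,d\eta\,d\mu\,d\mu\le C\iint|x-y|^{-m}d\mu\,d\mu<\infty .
$$

So $Q_*\mu$ almost surely has a density $p$, and $\mathbb E\int p^2<\infty$. For $\rho>0$, set

$$
\begin{aligned}
I_\rho&=\rho^{-m}\iint\mathbf 1_{\{|Q(x)-Q(y)|<\rho\}}\min\big(1,|\Pi Q(x)-\Pi Q(y)|\big)\,d\mu\,d\mu\\
&=\int_{|w|<1}\int p(q)\,p(q+\rho w)\min\big(1,|\psi(q)-\psi(q+\rho w)|\big)\,dq\,dw .
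\end{aligned}
$$

This is at most $C\int p^2$. It tends to zero with $\rho$, by continuity of translations in $L^2$ and locally in measure. Hence $\mathbb EI_\rho\to0$.

Apply Fatou's lemma to the first expression for $I_\rho$. For almost every $(x,y)$, the Gaussian conditional law of $\Pi Q(x)-\Pi Q(y)$ given $Q(x)=Q(y)$ must be concentrated at zero. Its variance vanishes, which is the equality case of the Cauchy–Schwarz inequality in $\ell^2$. Thus

$$
\Pi\phi_j(x)-\Pi\phi_j(y)=c(x,y)\big(\phi_j(x)-\phi_j(y)\big)\quad\text{for all }j .
$$

Almost every triple $x,y,z$ is not collinear, and then the sequences $(\phi_j(x)-\phi_j(y))_j$ and $(\phi_j(y)-\phi_j(z))_j$ are linearly independent. Summing around the triangle gives $c(x,y)=c(y,z)=c(x,z)$, so $c$ is almost everywhere constant. Each $\Pi\phi_j-c\phi_j$ is therefore constant, and $\Pi=cI$ on $H_0$. This completes the proof of Theorem 4.1. ∎

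**Corollary 4.1.** *Under Assumptions 1 and 2, let $f$ be a random element of $\mathcal F$, independent of $Q$, with $\mathbb E\|f\|^2<\infty$. If $\mathbb E[f\mid Q,Pf]=Pf$ almost surely, then $f=1$ almost surely.*

*Proof.* The conditional mean minimizes mean squared error. Unless $f=1$ almost surely, the rule of Theorem 4.1 has strictly smaller mean squared error than $Pf$. ∎

## 5. Random linear models

Now let $Q$ be the orthogonal projection of $\mathbb R^n$ onto a uniformly random $m$-dimensional subspace $V$. A matrix with independent standard normal entries gives the same problem.

**Assumption 3.** One of the following holds.

(a) The density $\pi$ is smooth and positive on $\mathbb R^n$, and $\pi(x)=O(|x|^{-k})$ for every $k$.

(b) The prior is uniform on a box.

In both cases $\mu$ has all moments, and the marginal densities $p_V$ on $V$ are uniformly bounded.

### 5.1. Three or more QoI

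**Theorem 5.1.** *If $3\le m<n$, Assumption 3 holds and $\mu$ is not Gaussian, then $Q$ is transient. Hence an affine rule and a continuous consistent rule dominate the posterior, strictly on an open dense subset of $\mathcal F$.*

Write $\Sigma_{\omega,t}=\{x:\omega\cdot x=t\}$ for a unit vector $\omega$. A *dilation field* is a vector field $Y(x)=\alpha x+b$ with $\alpha\in\mathbb R$ and $b\in\mathbb R^n$. It is tangent to $\Sigma_{\omega,t}$ when $\alpha t+b\cdot\omega=0$. The first lemma identifies the property that singles out Gaussian priors.

**Lemma 5.1.** *Let Assumption 3(a) hold, and put $\ell=\log\pi$. If the functions $1,\partial_1\ell,\dots,\partial_n\ell,\ x\cdot\nabla\ell$ are linearly dependent on every hyperplane, then $\mu$ is Gaussian.*

*Proof.* If a nonzero dilation field $Y$ is tangent to a line or hyperplane, then $Y\cdot\nabla\ell$ is not constant there. Evaluating at a maximum of the restriction of $\ell$ shows that the constant would be zero. Then $\ell$ would be constant on an unbounded flow line, although $\ell\to-\infty$.

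The hypothesis therefore provides, for each hyperplane, a field $Y$ that is not tangent to it and for which $Y\cdot\nabla\ell$ is constant on it.

Fix a line with direction $v$, and consider the dilation fields for which $Y\cdot\nabla\ell$ is constant on that line. Their components orthogonal to $v$ are constant along the line and form a subspace of $v^\perp$. No unit vector $\omega\in v^\perp$ is orthogonal to this subspace, by the previous paragraph applied to the hyperplane through the line with normal $\omega$. So the subspace is all of $v^\perp$.

It follows that on any line, every directional derivative of $\ell$ is a combination of $1$, $g'(s)$ and $sg'(s)$, where $g$ is the restriction of $\ell$. These three functions are independent, by the first paragraph.

Fix $x_0$ and independent vectors $v,w$, and set $g(s,t,\theta)=\ell(x_0+sv+(t+\theta s)w)$. Then

$$
g_\theta=sg_t,\qquad g_t=c+kg_s,\qquad k=\alpha s+b,
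$$

where the scalars $c,\alpha,b$ are smooth functions of $(t,\theta)$ by Cramer's rule. Equating $g_{t\theta}$ and $g_{\theta t}$ yields

$$
(k_\theta+k^2-sk_t)\,g_s=(c_t-\alpha c)\,s-c_\theta-bc .\tag{5.1}
$$

Set $\theta=0$. Solving $g_t=c+kg_s$ by characteristics shows that $g(\cdot,t,0)$ is $\int_0^tc$ plus an affine reparametrization of $g(\cdot,0,0)$. Since $\max_sg(s,t,0)\to-\infty$ as $t\to\pm\infty$, the function $c$ takes both signs. It therefore cannot solve $c_t=\alpha c$, and at some $t_0$ the right side of (5.1) has degree exactly one in $s$.

At $t_0$, the coefficient of $g_s$ is a nonzero polynomial of degree at most two. Degree two would give $g=O(\log|s|)$, contrary to rapid decay. Degree one would give $g_s$ the same nonzero limit at both ends, making $g$ unbounded above. So the coefficient is constant and $g(\cdot,t_0,0)$ is quadratic. Then $g(\cdot,0,0)$ is quadratic too. Thus $\ell$ is quadratic on every line, and its third derivatives vanish. ∎

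**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, there is $\beta\in C_c^\infty(\mathbb R^n\times\mathbb S^{n-1})$ such that, for every $\Sigma=\Sigma_{\omega,t}$ and every dilation field $Y$ tangent to $\Sigma$,*

$$
\int_\Sigma\beta(\cdot,\omega)\,\pi=0,\qquad\int_\Sigma\big(Y\cdot\nabla_x\beta(\cdot,\omega)\big)\,\pi=0,\tag{5.2}
$$

*and such that*

$$
\iint\omega\cdot\nabla_x\beta(x,\omega)\,d\mu\,d\omega>0 .\tag{5.3}
$$

*Proof.* In each case we choose a hyperplane $\Sigma_{\omega_0,t_0}$. Let $\eta(\omega,t)\ge0$ be a nonzero smooth function supported sufficiently close to $(\omega_0,t_0)$.

(a) By Lemma 5.1, the functions $\pi,\partial_1\pi,\dots,\partial_n\pi,x\cdot\nabla\pi$ are independent on some hyperplane. Call them $u_i$. For a suitable cutoff $\zeta\ge0$, their Gram matrix $\int_\Sigma\zeta u_iu_j$ is invertible on that hyperplane and on nearby ones. We can thus solve for smooth coefficients in $\beta=\zeta\sum_ic_i(\omega,\omega\cdot x)u_i$ such that

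$$
\int_\Sigma\beta\pi=0,\qquad\int_\Sigma\beta\,\nabla\pi=-\eta\,\omega,\qquad\int_\Sigma\beta\,x\cdot\nabla\pi=-\eta\,t .
$$

A tangent dilation field has constant divergence on $\Sigma$, so integration by parts on $\Sigma$ gives (5.2). Integration by parts on $\mathbb R^n$ shows that the integral in (5.3) equals $\iint\eta$.

(b) Translate the box to $\prod_i(0,l_i)$. The hyperplane $\sum_i x_i/l_i=n/2$ crosses the interior of every facet transversally. Take the facets $x_1=0,\dots,x_n=0$ and $x_1=l_1$, written as $\nu_i\cdot x=d_i$ with outward unit normals. The vectors $(\nu_i,d_i)$ form a basis of $\mathbb R^{n+1}$.

For each of these facets, choose a small bump $\zeta_i\ge0$ centered at a relatively interior point that lies on the hyperplane. Let $m_i(\omega,t)$ be the density of the push-forward, under $x\mapsto\omega\cdot x$, of $\zeta_i$ times surface measure on the facet. It is smooth and positive near $(\omega_0,t_0)$. Solve

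$$
\sum_ic_im_i\,(\nu_i,d_i)=(\eta\omega,\eta t).
$$

Let $\beta=\sum_ic_i(\omega,\omega\cdot x)\zeta_i+c_*(\omega,\omega\cdot x)\zeta_*$. Here $\zeta_*$ is a bump inside the box, centered on the hyperplane, and $c_*$ is chosen to make $\int_\Sigma\beta\pi=0$.

Let $\pi_0$ be the value of $\pi$ in the box. By the divergence theorem on the section, the second integral in (5.2) is

$$
\pi_0\sum_ic_im_i(\alpha d_i+b\cdot\nu_i)=\pi_0\,\eta\cdot(\alpha t+b\cdot\omega)=0 .
$$

By the divergence theorem on the box, the integral in (5.3) is $\pi_0\iint\eta$. ∎

*Proof of Theorem 5.1.* Extend $\beta(x,\xi)$ to be homogeneous of degree $1-n$ in $\xi$. Put $\kappa=\sum_j\partial_{x_j}\partial_{\xi_j}\beta$, which has degree $-n$.

**Step 1: $\kappa$ also has zero integrals on hyperplanes.** For $\phi\in C_c^\infty(\mathbb R)$, let $T(\xi)=\int\nabla_x\beta(x,\xi)\,\phi(\xi\cdot x)\,d\mu$. Differentiation gives

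$$
\operatorname{div}T=\int\kappa\,\phi(\xi\cdot x)\,d\mu+\int(x\cdot\nabla_x\beta)\,\phi'(\xi\cdot x)\,d\mu .\tag{5.4}
$$

Write $\xi=\rho\omega$ and $j(\omega,t)=\int_{\Sigma_{\omega,t}}\omega\cdot\nabla_x\beta(\cdot,\omega)\,\pi$. Applying (5.2) to constant fields gives $T=\omega\rho^{1-n}\int j\,\phi(\rho t)\,dt$. Hence $\operatorname{div}T=\rho^{1-n}\int t\,j\,\phi'(\rho t)\,dt$.

Applying (5.2) to $Y=x-t\omega$ shows that the last term of (5.4) has this same value. Therefore $\int\kappa\,\phi(\xi\cdot x)\,d\mu=0$ for all $\phi$.

**Step 2: the trace.** Let $\chi(\xi)$ be smooth and radial, zero for $|\xi|\le1$ and one for $|\xi|\ge2$. Define

$$
b=\chi\,(i\beta+\tfrac12\kappa),\qquad K(x,y)=\int b(x,\xi)\,e^{i\xi\cdot(x-y)}d\xi .
$$

By Plancherel's theorem, $K$ is a Hilbert–Schmidt kernel. Let $S$ have as its kernel the real part of $K(x,y)+\overline{K(y,x)}$.

With $x_s=y+s(x-y)$, put

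$$
F=\int_0^1\nabla_x\beta(x_s,\xi)\,ds,\qquad e_{jk}=\tfrac12\int_0^1s(1-s)\,\partial_{x_j}\partial_{x_k}\kappa(x_s,\xi)\,ds .
$$

Then $\beta(x,\xi)-\beta(y,\xi)=(x-y)\cdot F$. The error formula for the trapezoid rule reads

$$
\tfrac12\big(\kappa(x,\xi)+\kappa(y,\xi)\big)-\operatorname{div}_\xi F=\sum_{j,k}(x-y)_j(x-y)_k\,e_{jk}.
$$

For $x\neq y$, integration by parts in the oscillatory integral therefore gives

$$
K(x,y)+\overline{K(y,x)}=-\int\Big(\nabla\chi\cdot F+\sum_{j,k}\partial_{\xi_j}\partial_{\xi_k}(\chi e_{jk})\Big)e^{i\xi\cdot(x-y)}d\xi .
$$

The amplitude and all its $(x,y)$-derivatives are $O((1+|\xi|)^{-n-2})$, uniformly in $x,y$. Divide the amplitude by $(1+|x|^2)^n(1+|y|^2)^n$ and apply Fourier inversion in $(x,y)$. Since $\mu$ has all moments, this exhibits the right side as a nuclear kernel.

On the diagonal, the second derivatives integrate to zero. By homogeneity and (5.3),

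$$
\operatorname{tr}S=-\iint\nabla\chi\cdot\nabla_x\beta\,d\xi\,d\mu=-\iint\omega\cdot\nabla_x\beta(x,\omega)\,d\omega\,d\mu\ne0 .
$$

**Step 3: the energy bound.** Let $\mathbb E_\xi$ denote the average over subspaces containing $\xi$. For a uniformly random $k$-dimensional subspace $V'$ of $\mathbb R^d$, polar coordinates give

$$
\mathbb E\int_{V'}\psi(V',\xi)\,d\xi=c_{k,d}\int_{\mathbb R^d}|\xi|^{k-d}\,\mathbb E_\xi\psi(V',\xi)\,d\xi .\tag{5.5}
$$

For complex $u\in L^2(\mu)$, express the conditional variance using two conditionally independent points, and use $p_V\le C$. Applying (5.5) to $V^\perp\subset\xi^\perp$ yields

$$
\mathbb E_\xi\|P^\perp u\|^2\ge c\int_{\mathbb R^n}\int_{\xi^\perp}|u(x)-u(x+z)|^2\,\pi(x)\pi(x+z)\,|z|^{1-m}dz\,dx .\tag{5.6}
$$

Let $B_0$ be a ball containing the $x$-support of $\beta$, and put $g_\xi(x)=b(x,\xi)e^{i\xi\cdot x}$. By (5.2) and Step 1, $\int_\Sigma g_\xi\pi=0$ on almost every hyperplane $\Sigma$ normal to $\xi$. Subtracting from $u$ its mean on $\Sigma\cap B_0$ gives

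$$
\Big|\int_\Sigma g_\xi u\,\pi\Big|^2\le\tfrac12\|g_\xi\|_\infty^2\iint_{(\Sigma\cap B_0)^2}|u(x)-u(y)|^2\pi(x)\pi(y).
$$

Integrate over the bounded family of these hyperplanes that meet $B_0$. The Cauchy–Schwarz inequality and (5.6) give

$$
\Big|\int g_\xi u\,d\mu\Big|\le C|\xi|^{1-n}\big(\mathbb E_\xi\|P^\perp u\|^2\big)^{1/2}.\tag{5.7}
$$

Now let $a$ be symmetric and Hilbert–Schmidt, and let $u_\xi$ be the image of $y\mapsto e^{-i\xi\cdot y}$ under $a$. Parseval's identity gives $\operatorname{tr}(Sa)=2\operatorname{Re}\iint g_\xi u_\xi\,d\mu\,d\xi$. From (5.7), the Cauchy–Schwarz inequality and (5.5),

$$
|\operatorname{tr}(Sa)|^2\le C\Big(\int_{|\xi|\ge1}|\xi|^{2-n-m}d\xi\Big)\,\mathbb E\int_V\|P^\perp u_\xi\|^2d\xi .
$$

The first integral is finite precisely when $m\ge3$.

For $\xi\in V$, the function $e^{-i\xi\cdot y}$ lies in the range of $P$. The kernel of $P^\perp aP$ depends on $y$ only through its projection onto $V$. Plancherel's theorem on $V$ therefore gives

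$$
\int_V\|P^\perp u_\xi\|^2d\xi\le(2\pi)^m\|p_V\|_\infty\|P^\perp aP\|_{\rm HS}^2 .
$$

Thus $|\operatorname{tr}(Sa)|^2\le C\,\mathcal E(a)$, and Proposition 2.1 applies. ∎

### 5.2. Gaussian priors

The next two theorems hold for any law of $V$. An affine change of coordinates therefore lets us take the Gaussian measure in each to be the standard one, $\gamma$.

**Theorem 5.2.** *If $\mu$ is Gaussian, then for every $m$ no continuous rule dominates the posterior.*

*Proof.* For $0<s<1$, let $k_s(x)$ be the density of $N(sx,(1-s^2)I)$ relative to $\gamma$. The map $x\mapsto k_s(x)\in H$ is continuous, and $\int\|k_s(x)\|^2d\gamma=(1-s^2)^{-n}$.

Consider the random element $f=N^{-1}\sum_{i=1}^Nk_s(X_i)$ of $\mathcal F$, where the $X_i$ are standard normal and independent of each other and of $V$. Conditional on $V$ and on the projections of the $X_i$ onto $V$, the function $Pf$ is determined and equals the conditional mean of $f$. For any continuous rule, then,

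$$
\mathbb E\|\delta_Q(Pf)-f\|^2=\mathbb E\|P^\perp f\|^2+\mathbb E\|\delta_Q(Pf)-Pf\|^2 .
$$

For a dominating rule, the last term must vanish for all $N$ and all rational $s$. By continuity, for almost every $V$ we have $\delta_Q(Pf)=Pf$ on the supports of all these laws.

The union of the supports is dense in $\mathcal F$. Indeed, any $f_0\in\mathcal F$ is the limit of $\int k_s(x)f_0(x)\,d\gamma$ as $s\to1$. By the law of large numbers in $H$, each such integral is a limit of finite averages of the $k_s(x)$. Hence the rule coincides with the posterior and does not dominate it. ∎

### 5.3. One or two QoI

**Theorem 5.3.** *Let $m\le2$. Suppose $\pi$ is smooth and positive, and equals a multiple of a Gaussian density outside a compact set. Then no affine rule dominates the posterior.*

*Proof.* A dominating affine rule is exact at $f=1$, so $b_Q=1$. Let $A=P^\perp B_QP$ on $H_0$, extended by zero on the constants. At $f=1+u$, the excess risk is

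$$
\mathbb E\|(PB_Q-I)Pu\|^2+\mathbb E\|Au\|^2-2\,\mathbb E\langle Au,u\rangle .
$$

By scaling and the density of bounded functions, domination implies

$$
\mathbb E\|Au\|^2\le2\,\mathbb E\langle Au,u\rangle\qquad\text{for all }u\in H.\tag{5.8}
$$

It suffices to show that $A=0$ almost surely.

Identify $H$ with $L^2(\gamma)$ through multiplication by $\varphi=(d\mu/d\gamma)^{1/2}$. This function is smooth, positive and constant outside a compact set. Let $P_0$ be the orthogonal projection of $L^2(\gamma)$ onto the functions of $Q$. The range of $P$ becomes $\varphi\operatorname{ran}P_0$.

Let $\mathcal N=-\sum_j\partial_j^2+x\cdot\nabla$ be the Ornstein–Uhlenbeck number operator. For $0<t\le1$, put $R=(I+t\mathcal N)^{-1}$ and $a=R^n$. Then $a$ is Hilbert–Schmidt and commutes with $P_0$.

Define $D_0=\varphi$ and $D_i=[D_{i-1},\mathcal N]$. For $i\ge1$, this is a differential operator of order at most $i$, with coefficients supported in $\operatorname{supp}\nabla\varphi$. The binomial formula for commutators gives

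$$
R^j\varphi=(\varphi+T_j)R^j,\qquad T_j=\sum_{i=1}^j\binom jit^iR^iD_i .
$$

Hermite expansion gives $\|D_i^*R^i\|\le C\|(I+\mathcal N)^{i/2}R^i\|\le Ct^{-i/2}$. Hence $\|T_j\|\le C\sqrt t$. Also $T_j=T_j\zeta$ for a fixed cutoff $\zeta\in C_c^\infty$.

For $g\in\operatorname{ran}P_0$ we have $P^\perp\varphi a^2g=0$. For small $t$ we also have $ag=(\varphi+T_n)^{-1}a\varphi g$, with a uniformly bounded inverse. It follows that

$$
P^\perp a^2P=XaP,\qquad X=P^\perp T_{2n}\,\zeta aP_0\,(\varphi+T_n)^{-1}.
$$

By Mehler's formula, the kernel of $e^{-s\mathcal N}$ in dimension $m$ is at most $C(1+s^{-m/2})$ on compact subsets of the diagonal. Since $a^2$ is a constant multiple of $\int_0^\infty s^{2n-1}e^{-s}e^{-st\mathcal N}ds$, we obtain $\|\zeta aP_0\|_{\rm HS}^2\le Ct^{-m/2}$. Because $m\le2$,

$$
\|X\|_{\rm HS}^2\le Ct^{1-m/2}\le C,
$$

uniformly in $V$ and in small $t$.

Sum (5.8) over the images under $a$ of an orthonormal basis:

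$$
\mathbb E\|Aa\|_{\rm HS}^2\le2\,\mathbb E\operatorname{tr}(A^*P^\perp a^2P)=2\,\mathbb E\langle Aa,X\rangle_{\rm HS}.\tag{5.9}
$$

The left side is therefore bounded as $t\to0$, and Fatou's lemma gives $\mathbb E\|A\|_{\rm HS}^2<\infty$.

The operators $P^\perp a^2P=XaP$ are bounded in Hilbert–Schmidt norm and tend strongly to zero. They thus tend to zero weakly in the Hilbert–Schmidt space. By dominated convergence, the middle term of (5.9) tends to zero. A second use of Fatou's lemma gives $A=0$ almost surely. ∎

## 6. Comparison with existing results

### 6.1. Selection among consistent solutions

Diaconis and Zabell [6] study the divergence-minimizing properties of Jeffrey's rule. Jiang, Butler, Wildey, Kutta and Wang [11, Lemma 3.1] prove that (1.1) minimizes every $f$-divergence from the prior among consistent solutions. Li, Oprea, Wang and Yang [12] identify the consistent solutions selected by entropy and by the second moment.

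These results optimize a chosen criterion for one fixed map. Theorems 4.1 and 5.1 show that, once the map is randomized, the consistent solution closest to the prior can be improved uniformly as an estimate of the truth. We know of no earlier admissibility analysis of (1.1).

Marcy and Morrison [14] argue from a change-of-variables representation that (1.1) is not Bayesian. Corollary 4.1 gives a precise statement in the same direction. For randomly perturbed models, (1.1) is not the posterior mean under any hyperprior on $\mathcal F$ with finite second moment, except the point mass at the prior. For Gaussian priors and linear maps, the proof of Theorem 5.2 shows that it is such a posterior mean. Hyperpriors on discrete measures are outside the scope of the corollary.

### 6.2. Admissibility and potential theory

The threshold three recalls Stein's theorem for a normal mean [15]. The link between admissibility and recurrence is due to Brown [2] and, for Markov chains, to Eaton [7]. The use of superharmonic functions to improve an estimator is due to Stein [16].

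The closest precedent for the role of the random map is Brown's ancillarity paradox [3]. There, a regression estimator is admissible for each fixed design and inadmissible for a random design. These classical results concern noisy observations. Here there is no noise, and the improved estimate still fits the data exactly.

Several tools are adapted from earlier work. Fagnola and Rebolledo [8] and Gärtner and Kümmerer [9] relate transience of quantum Markov evolutions to superharmonic operators, and Lemma 3.1 is a version of that relation for $\Phi$. Proposition 2.1 is an operator analogue of Lyons's finite-energy flow criterion [13]. The proofs of Theorems 5.2 and 5.3 follow the unique-Bayes argument and Blyth's method [1], respectively.

The contributions here are the passage from a superharmonic operator to a consistent solution, the two trace computations, and the resulting classification.

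For a uniform prior, (1.1) agrees with the measure-theoretic solution under the standard ansatz of [4], as explained in [5]. Theorems 4.1 and 5.1 therefore apply to that solution as well.

## 7. Conclusion

The consistent posterior cannot be uniformly improved for a fixed QoI map, but a small nondegenerate randomization of the map makes it inadmissible. For three or more random linear QoI, Gaussian priors are the only exception among smooth, positive, rapidly decaying priors. The mechanism is infinite-dimensional, since on a finite parameter space the choice $a_k=I$ makes every random map recurrent.

The results are qualitative. The improved rule depends on the law of $Q$ through the operator $Z$, and we have not estimated the size of the gain in (3.2) or the cost of computing the rule. We have not treated total variation or Kullback–Leibler loss. For one or two linear QoI, the cases of nonlinear rules and of general non-Gaussian priors remain open.
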